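# Dual bounds and underestimation bounds in norm maximization: two converse problems on cotype and type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lower bounds for minimizing the concave function $-\|Tx\|^2$ under convex constraints, and ask for which norms they stay within a constant factor of the optimal value in all dimensions. For centred separable convex quadratic constraints, the Lagrangean dual bound is known to do so if the norm has cotype 2. We construct a norm without cotype 2 for which the factor is at most 70. Thus there is a Banach space without cotype 2 into which every operator from a $C(K)$ space is 2-summing, and the converse of a 1972 theorem of Dubinsky, Pełczyński and Rosenthal is false. We then consider $\ell_1$ objectives under one norm constraint and homogeneous linear equations. Here global convex quadratic underestimators of the constraint lose only a constant factor against the dual bound if and only if the constraint norm has type 2. It follows that Maurey's extension property, for operators into spaces of cotype 2, characterizes type 2.

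**Key words:** Nonconvex duality, Dual bounds, Quadratic underestimation, Type and cotype, 2-summing operators

## 1. Introduction

This paper is about lower bounds for the problem

$$(P)\qquad \min\{f(x):\ h_i(x)\le 0\ \ (i=1,\dots,m),\ \ x\in X\},$$

where $f$ is concave, the $h_i$ are convex, and $X\subset\mathbb R^n$ is convex.

An *underestimation bound* is obtained by replacing one of the functions with a simpler minorant. For compact $X$ the classical choice is the convex envelope $\varphi_f$ of $f$ on $X$, see Horst and Tuy (1996). The *dual bound* is the value $\sup(D)$ of

$$(D)\qquad \sup_{\lambda\in\mathbb R^m_+}\ \inf_{x\in X}\Big\{f(x)+\sum_{i=1}^m\lambda_ih_i(x)\Big\}.$$

For linear constraints the dual and envelope bounds agree (Falk, 1969). Dür (2002) proved that, for strictly concave $f$ and smooth strictly convex $h_i$, the dual bound is strictly better under Slater's condition and two nondegeneracy assumptions. She asked how much is gained, noting that the dual bound is often harder to compute.

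For concave quadratic forms $f$ the accuracy of the dual bound is well understood. It is within a factor $\pi/2$ of $\min(P)$ under centred separable convex quadratic constraints (Nesterov, 1998; Ye, 1999). For $m$ arbitrary concentric ellipsoids the worst factor is of order $\log m$ (Nemirovski, Roos and Terlaky, 1999). Other estimates concern separable objectives (Udell and Boyd, 2016; Dey and Xu, 2026) or shrinking sets $X$ (Kannan and Barton, 2018).

We treat the nonquadratic objectives $f(x)=-\|Tx\|^2$, where $T$ is a linear map into a normed space. Every even concave function that is homogeneous of degree two has this form. All spaces are real, and $|\cdot|$ denotes the Euclidean norm. The next example shows that the envelope bound is of no use in this class.

EXAMPLE 1. Let $f$ be even, let $X$ be compact and symmetric, and let $0$ be feasible. Since $0$ is the midpoint of two minimizers of $f$ on $X$, we have $\varphi_f(0)=\min_X f$. So the envelope bound ignores the constraints. For $f(x)=-|x|^2$, $h_1(x)=|x|^2-1$ and $X=[-1,1]^n$ it equals $-n$, whereas $\sup(D)=\min(P)=-1$.

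We therefore ask when the dual bound is accurate up to a constant factor, and when a better adapted underestimation bound can match it. The known sufficient conditions use the following notions, in which the $\varepsilon_j$ are independent random signs.

DEFINITION 2. *A Banach space has cotype 2 if there is a constant $C$ such that*
$$\sum_j\|y_j\|^2\le C\,\mathbb E\Big\|\sum_j\varepsilon_jy_j\Big\|^2$$
*for all finite families $(y_j)$. It has type 2 if there is a constant $C$ such that always $\mathbb E\|\sum_j\varepsilon_jy_j\|^2\le C\sum_j\|y_j\|^2$.*

Suppose that $T$ maps into a space of cotype 2 and that the constraints are centred, separable and convex quadratic. Then the dual bound is within a constant factor of $\min(P)$. In the language of 2-summing operators, this is a theorem of Dubinsky, Pełczyński and Rosenthal (1972), see also Maurey (1974a). The converse is known for Banach lattices and, more generally, for spaces with the Gordon–Lewis property, see Pisier (1986). As far as we know, the general case has remained open.

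The closest result is due to Talagrand (1992, 1994), who showed that the weaker Orlicz property does not imply cotype 2. His symmetric sequence space is a lattice, so its dual bounds are not accurate up to a constant.

On the side of the constraints, Maurey's (1974b) extension theorem provides good quadratic underestimators for squared norms of type 2. Whether its conclusion forces type 2 is known as the Maurey extension problem. Milman and Pisier (1986) obtained weak type 2. Casazza and Nielsen (2003) obtained type 2 under an additional hypothesis, the Gaussian average property. We know of no earlier solution in general.

We settle both converse problems. Section 2 expresses the dual bound through second moments. Section 3 shows that cotype 2 is not necessary in the first problem, and Section 4 shows that type 2 is necessary in the second. Two probabilistic tools are proved in the appendix.

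## 2. Dual bounds and second moments

Let $Y$ be a Banach space. We call $(P)$ a *$Y$-problem* if $X=\mathbb R^n$ and

$$f(x)=-\|Tx\|^2,\qquad h_i(x)=\sum_{j=1}^n a_{ij}x_j^2-1,$$

where $T:\mathbb R^n\to Y$ is linear and $(a_{ij})$ is a nonnegative matrix without zero columns. Let $\Gamma(Y)\le\infty$ be the least $\Gamma$ such that

$$\sup(D)\ \ge\ \Gamma\cdot\min(P)$$

for all $Y$-problems, with arbitrary $n$ and $m$. Replacing $\mathbb R^n$ by a smaller set $X$ that contains the feasible set can only improve the dual bound. So the same guarantee holds for every such $X$.

The following description of $\Gamma(Y)$ is a form of Pietsch's domination theorem. We include the short proof.

THEOREM 3. *$\Gamma(Y)$ is the least $\Gamma$ such that*

$$\mathbb E\Big\|\sum_{i=1}^n\xi_iy_i\Big\|^2\le\Gamma\max_{x\in[-1,1]^n}\Big\|\sum_{i=1}^nx_iy_i\Big\|^2\tag{1}$$

*for all $n$, all $y_1,\dots,y_n\in Y$, and all random vectors $\xi$ with finitely many values and $\mathbb E\xi_i^2\le1$ for every $i$.*

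*Proof.* Given a $Y$-problem, let $G$ be the convex hull of the points $(f(x),h_1(x),\dots,h_m(x))$. The convex problem $\inf\{t_0:t\in G,\ t_1,\dots,t_m\le0\}$ has the same dual as $(P)$. It has a Slater point, coming from $x=0$. Its value is finite because $(a_{ij})$ has no zero column. Convex duality therefore gives

$$\sup(D)=\inf\{\mathbb Ef(\xi):\ \mathbb Eh_i(\xi)\le0\ \text{ for all } i\},$$

where $\xi$ takes finitely many values. With the constraints $x_i^2\le1$ this yields (1) for $\Gamma=\Gamma(Y)$.

Conversely, assume (1) and let $\mathbb Eh_i(\xi)\le 0$ for all $i$. Put $t_j=(\mathbb E\xi_j^2)^{1/2}$. The whole box $\prod_j[-t_j,t_j]$ is feasible for $(P)$. Apply (1) to the vectors $t_jTe_j$ and the variables $\xi_j/t_j$, omitting indices with $t_j=0$. The result is $\mathbb Ef(\xi)\ge\Gamma\min(P)$. □

Inequality (1) says that the 2-summing norm of every operator $T:\ell_\infty^n\to Y$ is at most $\sqrt\Gamma\,\|T\|$. Hence $\Gamma(Y)$ is finite if and only if every bounded operator from a $C(K)$ space into $Y$ is 2-summing, see Diestel, Jarchow and Tonge (1995).

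We will use the following consequence of Hölder's inequality several times:

$$\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2\quad\Longrightarrow\quad\mathbb E|\zeta|\ge(\mathbb E\zeta^2/3)^{1/2}.\tag{2}$$

The hypothesis holds for multiples of a random sign and for linear functions of a uniform point on a sphere. It is preserved under sums of independent symmetric variables.

## 3. Do accurate dual bounds require cotype 2?

The usual route to (1) replaces a random vector by a Gaussian vector with the same second moments, and this is where cotype 2 enters. Our space contains a large finite family of vectors whose random signed sums are too short for cotype 2. The family is so evenly spread, however, that one randomly drawn member can take over the role of the Gaussian vector. As in Talagrand's examples, the construction uses many widely separated scales.

THEOREM 4. *There is a separable Banach space $Y$ which does not have cotype 2, and for which every $Y$-problem satisfies*

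$$70\min(P)\le\sup(D)\le\min(P).$$

*In particular, every bounded operator from a $C(K)$ space into $Y$ is 2-summing.*

*Proof.* **Step 1: the norm.** Split the positive integers, which we call *levels*, into consecutive intervals $K_1,K_2,\dots$, where $K_s$ has $s$ elements. Apply Theorem 7 of the appendix for $s=1,2,\dots$ in turn, each time with a sufficiently large parameter. We obtain integers $r_k$ and $d_k$ with

$$r_1\ge100,\qquad r_{k+1}\ge r_k^{40},\qquad d_k=r_k^8,$$

pairwise disjoint index sets $J_s$ of finite size $N_s$, and unit vectors $v_{jk}\in\mathbb R^{d_k}$ for $j\in J_s$, $k\in K_s$. For each $s$ they have four properties, in which $j,j'$ range over $J_s$ and $k$ over $K_s$.

(V1) $|\langle v_{jk},v_{j'k}\rangle|\le r_k^{-2}$ for $j\ne j'$.

(V2) For every $k$ and every symmetric $d_k\times d_k$ matrix $A$ of spectral norm at most 1, there is a set $B$ of at most $2d_k^2$ indices such that
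$$\Big|\langle v_{jk},Av_{j'k}\rangle-\delta_{jj'}\frac{\operatorname{tr}A}{d_k}\Big|\le3r_k^{-2}\qquad\text{for all }j,j'\notin B.$$

(V3) For all vectors $y^{(k)}\in\mathbb R^{d_k}$,
$$\frac1{N_s}\sum_j\Big|\sum_k\langle v_{jk},y^{(k)}\rangle\Big|\ge\frac12\Big(\sum_k\frac{|y^{(k)}|^2}{d_k}\Big)^{1/2}.$$

(V4) $\displaystyle\mathbb E\Big(\sum_k\sqrt{r_k}\,\max_{j'}\Big|\sum_j\varepsilon_j\langle v_{jk},v_{j'k}\rangle\Big|\Big)^2\le N_s.$

Let $W$ be the space of sequences $y=(y^{(k)})_{k\ge1}$ with $y^{(k)}\in\mathbb R^{d_k}$ and finitely many nonzero terms. It carries the Euclidean inner product.

An *array* is a finitely supported family of reals $c=(c_{jk})$, indexed by $\bigcup_sJ_s\times K_s$. It is *sparse* if it has at most $r_k$ nonzero entries at each level $k$. Define $[c]\ge0$ and $\Phi c\in W$ by

$$[c]^2=\sum_j\Big(\sum_kc_{jk}^4\Big)^{1/2},\qquad(\Phi c)^{(k)}=\sum_jc_{jk}v_{jk}.$$

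For sparse $c$, the Cauchy–Schwarz inequality and (V1) give, at every level $k$,

$$\sum_j|c_{jk}|\le\sqrt{r_k}\,[c],\qquad|(\Phi c)^{(k)}|^2\le2\sum_jc_{jk}^2\le2[c]^2.\tag{3}$$

For $y\in W$ put

$$p(y)=\max\{\langle y,\Phi c\rangle:\ c\text{ sparse},\ [c]\le1\},\qquad\|y\|^2=|y|^2+p(y)^2.$$

The maximum exists because only the finitely many levels with $y^{(k)}\ne0$ matter. The function $p$ is a seminorm. Let $Y$ be the completion of $(W,\|\cdot\|)$.

**Step 2: $Y$ does not have cotype 2.** Fix $s$. For $j\in J_s$ let $u_j\in W$ have the components $v_{jk}$ for $k\in K_s$, and zero otherwise. The array with entries $s^{-1/4}$ in row $j$ and zero elsewhere is sparse and has $[c]=1$. Hence $p(u_j)\ge s^{3/4}$, and

$$\sum_j\|u_j\|^2\ge N_s\,s^{3/2}.$$

For $y=\sum_j\varepsilon_ju_j$ we have $\mathbb E|y|^2=N_ss$. By (3),
$$p(y)\le\sum_{k\in K_s}\sqrt{r_k}\,\max_{j'}|\langle y^{(k)},v_{j'k}\rangle|.$$
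So (V4) gives $\mathbb E\|y\|^2\le N_s(s+1)$. Since $s^{3/2}/(s+1)$ is unbounded, cotype 2 fails.

**Step 3: reduction to one estimate.** We verify (1) with $\Gamma=70$. By continuity and scaling we may assume that $y_1,\dots,y_n\in W$ and that $\|\sum_ix_iy_i\|\le1$ on $[-1,1]^n$. Choosing the $x_i$ as suitable signs shows that

$$\sum_i|\langle y_i,z\rangle|\le|z|\quad(z\in W),\qquad\quad\sum_i|\langle y_i,\Phi c\rangle|\le[c]\quad(c\text{ sparse}).\tag{4}$$

All random vectors and matrices below involve only finitely many levels. For a random vector $z$ in $W$ define

$$\Psi(z)=\sum_i\big(\mathbb E\langle y_i,z\rangle^2\big)^{1/2}.$$

This quantity is subadditive in $z$ and depends only on the matrix $\mathbb Ezz^\top$.

Let $R$ be positive semidefinite, and let $g$ be a centred Gaussian vector with covariance $R$. Then (4) yields

$$\sum_i\langle y_i,Ry_i\rangle^{1/2}=\sqrt{\pi/2}\ \mathbb E\sum_i|\langle y_i,g\rangle|\le\sqrt{\pi/2}\,(\operatorname{tr}R)^{1/2}.\tag{5}$$

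In particular, $\Psi(z)\le\sqrt{\pi/2}\,(\mathbb E|z|^2)^{1/2}$.

In Steps 4–6 we prove that

$$\Psi(\Phi c)\le8.2\tag{6}$$

for every random sparse array $c$ which takes finitely many values and satisfies $[c]\le1$.

This suffices. Let $\xi$ be as in (1) and put $y=\sum_i\xi_iy_i$. By the Cauchy–Schwarz inequality,
$$\mathbb E|y|^2=\sum_i\mathbb E\,\xi_i\langle y_i,y\rangle\le\Psi(y),$$
so (5) gives $\mathbb E|y|^2\le\pi/2$.

Next let $\kappa^2=\mathbb Ep(y)^2$, and assume $\kappa>0$. For each value of $y$ choose an array $c$ that attains $p(y)$. Then

$$\kappa^2=\sum_i\mathbb E\big[\xi_i\,p(y)\langle y_i,\Phi c\rangle\big]\le\kappa\sum_i\Big(\mathbb E\Big[\frac{p(y)^2}{\kappa^2}\langle y_i,\Phi c\rangle^2\Big]\Big)^{1/2}.$$

The last sum is $\Psi(\Phi c)$ for the probability measure with density $p(y)^2/\kappa^2$. Thus (6) gives $\kappa\le8.2$, and $\mathbb E\|y\|^2\le\pi/2+8.2^2<70$.

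**Step 4: heavy and intermediate entries.** Let $c$ be as in (6). The weights

$$w_j=\mathbb E\Big(\sum_kc_{jk}^4\Big)^{1/2}$$

satisfy $\sum_jw_j\le1$ and $\mathbb Ec_{jk}^2\le w_j$. We call the position $(j,k)$

- *heavy* if $w_j\ge1/r_k$,
- *intermediate* if $1/r_{k+1}\le w_j<1/r_k$,
- *light* if $w_j<1/r_{k+1}$.

This classification is deterministic. Write $c=c'+c''+b$, where $c'$, $c''$ and $b$ are the restrictions of $c$ to the heavy, intermediate and light positions. All three arrays are sparse.

Let $\gamma$ be a centred Gaussian array with the same matrix of second moments as $c'$. There are at most $r_k$ heavy positions at level $k$, so $\gamma$ is sparse. Jensen's inequality, used twice, gives

$$\mathbb E[\gamma]^2\le\sum_j\Big(3\sum_k(\mathbb Ec_{jk}^2)^2\Big)^{1/2}\le\sqrt3\sum_jw_j\le\sqrt3 .$$

Together with (4) we get

$$\Psi(\Phi c')=\sqrt{\pi/2}\ \mathbb E\sum_i|\langle y_i,\Phi\gamma\rangle|\le3^{1/4}\sqrt{\pi/2}.\tag{7}$$

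Each row $j$ has at most one intermediate position. Hence (3) gives $\mathbb E|\Phi c''|^2\le2\sum_jw_j\le2$, and by (5)

$$\Psi(\Phi c'')\le\sqrt\pi.\tag{8}$$

**Step 5: the light part is almost isotropic at every level.** Put

$$z=\Phi b,\qquad M=\mathbb Ezz^\top,\qquad\mu_k=\mathbb E\sum_jb_{jk}^2.$$

Let $\Lambda$ be the block diagonal matrix with blocks $(\mu_k/d_k)I_{d_k}$. We claim that

$$\|M-\Lambda\|_*\le1,\tag{9}$$

where $\|\cdot\|_*$ denotes the sum of the singular values. By (3) and the definition of light positions,

$$\sum_j|b_{jk}|\le\sqrt{r_k},\qquad|z^{(k)}|\le\sqrt2,\qquad\mathbb E|b_{jk}|\le r_{k+1}^{-1/2}\le r_k^{-20}.$$

Consider first a diagonal block. For $A$ and $B$ as in (V2),

$$\operatorname{tr}A(M_{kk}-\Lambda_{kk})=\mathbb E\sum_{j,j'}b_{jk}b_{j'k}\Big(\langle v_{jk},Av_{j'k}\rangle-\delta_{jj'}\frac{\operatorname{tr}A}{d_k}\Big).$$

The terms with $j,j'\notin B$ contribute at most $3r_k^{-2}\cdot r_k$. In the other terms the bracket has absolute value at most 2, so they contribute at most

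$$4\sqrt{r_k}\sum_{j\in B}\mathbb E|b_{jk}|\le8\,r_k^{1/2+16-20}\le1/r_k.$$

Maximizing over $A$ gives $\|M_{kk}-\Lambda_{kk}\|_*\le4/r_k$.

Now let $k<l$. Each of the $d_k$ rows of $M_{kl}$ has the form $\mathbb E[\theta z^{(l)}]$, where $\theta$ is a coordinate of $z^{(k)}$. This row equals $\sum_j\beta_jv_{jl}$ with $\beta_j=\mathbb E[\theta b_{jl}]$. Since $|\theta|\le\sqrt2$, we have $\|\beta\|_1\le\sqrt{2r_l}$ and $\|\beta\|_\infty\le\sqrt2\,r_l^{-20}$. By (V1),

$$\Big|\sum_j\beta_jv_{jl}\Big|^2\le\|\beta\|_1\|\beta\|_\infty+r_l^{-2}\|\beta\|_1^2\le4/r_l.$$

The norm $\|\cdot\|_*$ is at most the sum of the lengths of the rows, so $\|M_{kl}\|_*\le2d_kr_l^{-1/2}$. Moreover, $\sum_{k<l}d_k\le2d_{l-1}\le2r_l^{1/5}$. Adding over all blocks, we obtain

$$\|M-\Lambda\|_*\le\sum_{k\ge1}\frac4{r_k}+\sum_{l\ge2}8\,r_l^{-3/10}\le1,$$

which proves (9).

The positive part $R$ of $M-\Lambda$ therefore has trace at most 1, and $M\preceq\Lambda+R$. By (5),

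$$\Psi(\Phi b)\le\sum_i\langle y_i,\Lambda y_i\rangle^{1/2}+\sqrt{\pi/2}.\tag{10}$$

**Step 6: the isotropic part.** For every $s$ draw a uniform index $j_s\in J_s$ and a sign $\varepsilon_s$, all independently. Let $e$ be the array with entries $e_{j_sk}=\varepsilon_s\sqrt{\mu_k}$ for $k\in K_s$, and zero elsewhere. It has at most one nonzero entry per level, so it is sparse. The triangle inequality in $\mathbb R^{K_s}$ gives

$$[e]^2=\sum_s\Big(\sum_{k\in K_s}\mu_k^2\Big)^{1/2}\le\sum_s\sum_{j\in J_s}\mathbb E\Big(\sum_kb_{jk}^4\Big)^{1/2}\le1.$$

For $y\in W$ we have
$$\langle y,\Phi e\rangle=\sum_s\varepsilon_s\zeta_s,\qquad \zeta_s=\sum_{k\in K_s}\langle v_{j_sk},\sqrt{\mu_k}\,y^{(k)}\rangle.$$
Apply (2) to the signs, then Jensen's inequality, then (V3):

$$\sqrt3\,\mathbb E|\langle y,\Phi e\rangle|\ \ge\ \mathbb E\Big(\sum_s\zeta_s^2\Big)^{1/2}\ge\Big(\sum_s(\mathbb E|\zeta_s|)^2\Big)^{1/2}\ge\frac12\langle y,\Lambda y\rangle^{1/2}.$$

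Summing over $y=y_1,\dots,y_n$ and using (4), we find $\sum_i\langle y_i,\Lambda y_i\rangle^{1/2}\le2\sqrt3$. With (7), (8) and (10) this gives

$$\Psi(\Phi c)\le3^{1/4}\sqrt{\pi/2}+\sqrt\pi+\sqrt{\pi/2}+2\sqrt3<8.2.$$

So (6) holds, and the assertion follows from Theorem 3. □

The function $\|\cdot\|^2$ is strictly convex on $W$. Thus, if $T:\mathbb R^n\to W$ is injective and all $a_{ij}$ are positive, the problem has a strictly concave objective, smooth strictly convex constraints and a Slater point. On any symmetric compact convex $X$ containing the feasible set, its dual bound is within the factor 70, while its envelope bound is just $\min_Xf$.

## 4. When can underestimation bounds keep up?

We now let the constraint be nonquadratic. Let $Z$ be a Banach space, $E\subset Z$ a finite-dimensional subspace, and $S:E\to\ell_1^N$ a linear map. Consider

$$(Q)\qquad\min\{-\|Sx\|_1^2:\ \|x\|^2-1\le0,\ \ x\in E\}.$$

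With $X=E$, the multiplier $\lambda=\|S\|^2$ shows that the dual bound equals $\min(Q)=-\|S\|^2$. So it is exact, and computing it is as hard as solving $(Q)$.

Call a quadratic form $q$ on $Z$ a *global underestimator* if $0\le q(x)\le\|x\|^2$ for all $x\in Z$. Like the convex envelope, it must be valid regardless of the other constraints. Replacing $\|x\|^2$ by $q(x)$ gives a relaxation $(Q_q)$ with an ellipsoidal constraint. The next theorem says exactly when the dual bound beats all these relaxations by an unbounded factor.

THEOREM 5. *For a Banach space $Z$ the following statements are equivalent.*

*(a) $Z$ has type 2.*

*(b) There is a constant $C$ such that, for all $E$, $N$ and $S$, some global underestimator $q$ satisfies $\inf(Q_q)\ge C\min(Q)$.*

*Proof.* By homogeneity, the inequality in (b) means

$$\|Sx\|_1^2\le C\|S\|^2q(x)\qquad\text{for all }x\in E.\tag{11}$$

Maurey's (1974b) theorem states the following. If $Z$ has type 2 and $Y$ has cotype 2, then every operator $S$ from a subspace of $Z$ into $Y$ has an extension $A_2A_1$, where $A_1$ maps $Z$ into a Hilbert space and $\|A_1\|\|A_2\|\le C_{Z,Y}\|S\|$. Since $\ell_1$ has cotype 2, the choice $q(x)=|A_1x|^2/\|A_1\|^2$ shows that (a) implies (b).

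Now assume (b). We use a known criterion: $Z$ has type 2 if it does not contain 2-isomorphic copies of $\ell_1^n$ for all $n$, and if

$$\Big(\sum_j\|\phi_j\|^2\Big)^{1/2}\le C'\,\mathbb E\Big\|\sum_jg_j\phi_j\Big\|\tag{12}$$

for some constant $C'$ and all finite families $\phi_j\in Z^*$. Here the $g_j$ are independent standard Gaussian variables. Indeed, the first condition makes $Z$ $K$-convex (Pisier, 1982). Inequality (12) is equivalent to cotype 2 of $Z^*$, and a $K$-convex space whose dual has cotype 2 has type 2 (Maurey and Pisier, 1976).

For the first condition, suppose that $\|t\|_1\le\|\sum_jt_jz_j\|\le2\|t\|_1$ for all $t\in\mathbb R^n$. Apply (11) to the map $S(\sum_jt_jz_j)=t$. Then
$$n^2\le C\,\mathbb E\,q\Big(\sum_j\varepsilon_jz_j\Big)=C\sum_jq(z_j)\le4Cn,$$
so $n\le4C$.

To prove (12), take $\phi_1,\dots,\phi_n\in Z^*$ and $z_1,\dots,z_n\in Z$ with

$$\mathbb E\Big\|\sum_jg_j\phi_j\Big\|\le1,\qquad\sum_j\|z_j\|^2\le1.$$

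It suffices to bound $\sum_j\phi_j(z_j)$ by a constant.

Define $U:\mathbb R^n\to Z$ by $Ue_j=z_j$, and $V:Z\to\mathbb R^n$ by $Vx=(\phi_j(x))_j$. Then $\|U\|\le1$. Also $\|V\|\le\sqrt{\pi/2}$, because $\sqrt{2/\pi}\,|Vx|=\mathbb E|\langle g,Vx\rangle|\le\|x\|$.

Take a singular value decomposition $VUa_i=\sigma_ib_i$, with orthonormal bases $(a_i)$ and $(b_i)$ and with $\sigma_1\ge\sigma_2\ge\cdots$. Set $\sigma_i=0$ for $i>n$. For $k\ge1$ put

$$\Delta_k=\{i:2^k\le i<2^{k+1}\},\qquad n_k=2^{k-1},\qquad\tau_k=\min_{i\in\Delta_k}\sigma_i.$$

The set $\Delta_{k+1}$ has $4n_k$ elements, and $\sigma_i\le\tau_k$ on it. Hence

$$\sum_j\phi_j(z_j)=\operatorname{tr}VU\le\sum_i\sigma_i\le3\sqrt{\pi/2}+4\sum_kn_k\tau_k.\tag{13}$$

From now on $k$ ranges over the finitely many values with $\tau_k>0$. If there are none, we are done.

Let $F_k=\operatorname{span}\{b_i:i\in\Delta_k\}$ and $F=\bigoplus_kF_k$. Define $L:F\to Z$ by $Lb_i=Ua_i/\sigma_i$. Then $VLy=y$ for all $y\in F$. So the symmetric compact set $B=\{y\in F:\|Ly\|\le1\}$ satisfies

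$$\mathbb E\max_{y\in B}\langle g,y\rangle\le\mathbb E\sup_{\|x\|\le1}\langle g,Vx\rangle\le1.$$

Theorem 8 of the appendix provides subspaces $E_k\subset F_k$ of dimension at least $n_k$ such that

$$\sum_k\sqrt{n_k}\,|y^{(k)}|\le6\|Ly\|\qquad\text{for all }y=\sum_k y^{(k)},\ \ y^{(k)}\in E_k.$$

By (2), there are linear maps $S_k$ from $E_k$ into finite-dimensional $\ell_1$ spaces with $|y|/2\le\|S_ky\|_1\le|y|$. (In orthonormal coordinates on a space of dimension $d$, take the numbers $2^{-d}\langle\varepsilon,y\rangle$ for $\varepsilon\in\{\pm1\}^d$.) On $E=L(\bigoplus_kE_k)$ define
$$S(Ly)=\big(\sqrt{n_k}\,S_ky^{(k)}\big)_k.$$
Then $\|S\|\le6$, and (11) gives a global underestimator $q$ with

$$\Big(\sum_k\sqrt{n_k}\,|y^{(k)}|\Big)^2\le144\,C\,q(Ly)\qquad\text{for all }y\in\bigoplus_kE_k.\tag{14}$$

Let $G_k$ be the set of $a\in\operatorname{span}\{a_i:i\in\Delta_k\}$ with $VUa\in E_k$. These subspaces are mutually orthogonal, and $\dim G_k\ge n_k$. Let $a$ be a sum of independent vectors, one for each $k$, uniformly distributed on the sphere of radius $\sqrt{n_k}$ in $G_k$. Then $\mathbb Eaa^\top\preceq I$. Since $q\circ U$ is positive semidefinite,

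$$\mathbb E\,q(Ua)\le\sum_jq(Ue_j)\le\sum_j\|z_j\|^2\le1.$$

The vector $y=VUa$ lies in $\bigoplus_kE_k$. It satisfies $Ly=Ua$ and $|y^{(k)}|\ge\tau_k\sqrt{n_k}$. Taking expectations in (14), we obtain $\sum_kn_k\tau_k\le12\sqrt C$. By (13), inequality (12) holds with $C'=4+48\sqrt C$. □

This leads to the solution of the Maurey extension problem.

COROLLARY 6. *A Banach space $Z$ has type 2 if and only if every bounded operator from a subspace of $Z$ into a Banach space of cotype 2 extends to a bounded operator on $Z$.*

*Proof.* One direction is Maurey's theorem. For the other, assume the extension property. We first show, by a standard argument, that operators from finite-dimensional subspaces $E$ into $\ell_1$ extend with a uniformly bounded loss in norm.

Suppose not. Then the loss is also unbounded for subspaces $E$ of any given closed subspace $Z_0$ of finite codimension $t$. Otherwise we could handle a general $E$ by extending from $E\cap Z_0$ first. The remainder has rank at most $t$, so it extends with loss at most $t$ by Auerbach's lemma and the Hahn–Banach theorem.

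We can therefore choose inductively decreasing closed subspaces $Z_i$ of finite codimension, finite-dimensional subspaces $E_i\subset Z_i$, and operators $S_i:E_i\to\ell_1$ of norm 1, such that

- $\|x\|\le2\|x+z\|$ for all $x\in E_1+\dots+E_{i-1}$ and $z\in Z_i$;
- every extension of $S_i$ to $Z$ has norm at least $4^i$.

The coordinate projections $P_i$ on the span of the $E_i$ have norm at most 4, so $\sum_i2^{-i}S_iP_i$ is bounded. Any extension of it to $Z$ has norm at least $2^i$ for every $i$. This is a contradiction.

Casazza and Nielsen (2003) proved that, under the extension property, every bounded operator from $Z$ into an $L_1$ space factors through a Hilbert space. For the target $\ell_1$, the open mapping theorem makes the factorization constant uniform. So every $S$ in $(Q)$ has an extension $A_2A_1$ through a Hilbert space, with $\|A_1\|\|A_2\|$ at most a constant times $\|S\|$. As before, this gives (11), and Theorem 5 shows that $Z$ has type 2. □

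The two theorems treat objective and constraint differently. Under centred separable convex quadratic constraints, dual bounds are accurate for a class of norms strictly larger than cotype 2. Global quadratic underestimators are accurate for the problems $(Q)$ precisely in type 2.

Both results concern the quality of bounds and make no claim about the cost of computing them. The constant 70 has not been optimized. Our proof of Theorem 5 needs $\ell_1$ objectives, so it does not decide the variant with quadratic objectives only, that is, with extensions into Hilbert space only.

## Appendix

The first result supplies the vectors for Theorem 4. The facts on concentration and nets used in its proof can be found in Vershynin (2018).

THEOREM 7. *Let $s\ge1$. For an integer $r$ put $r_k=r^{40^{k-1}}$ and $d_k=r_k^8$ for $k=1,\dots,s$, and put $N=d_s^4$. If $r$ is sufficiently large, there are unit vectors $v_{jk}\in\mathbb R^{d_k}$, $j=1,\dots,N$, which satisfy (V1)–(V4) with $N_s=N$.*

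*Proof.* Choose all $v_{jk}$ independently and uniformly on the unit spheres. We let $r\to\infty$ with $s$ fixed, so that $N$ and all $d_k$ are fixed powers of $r$.

Fix $k$ and a symmetric matrix $A$ of spectral norm at most 1. Call a pair $\{j,j'\}$, where $j=j'$ is allowed, *bad* for $A$ if

$$\Big|\langle v_{jk},Av_{j'k}\rangle-\delta_{jj'}\frac{\operatorname{tr}A}{d_k}\Big|>r_k^{-2}.$$

On the sphere, $v\mapsto\langle v,Av\rangle$ is 2-Lipschitz with mean $\operatorname{tr}A/d_k$. For a fixed unit vector $v'$, the map $v\mapsto\langle v,Av'\rangle$ is 1-Lipschitz with mean 0. By concentration on the sphere, a given pair is bad with probability at most $\eta_k=2\exp(-\alpha r_k^4)$, where $\alpha>0$ is an absolute constant. This tends to zero faster than any power of $1/r$.

*Property (V1).* Take $A=I$. The failure probability is at most $\sum_kN^2\eta_k$, which tends to zero.

*Property (V2).* The unit ball of the symmetric matrices has an $r_k^{-2}$-net in the spectral norm with at most $(3r_k^2)^{d_k^2}$ elements. For a fixed matrix, disjoint pairs are bad independently of each other. So the probability that some element of the net has $d_k^2$ disjoint bad pairs is at most

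$$\big(3r_k^2N^2\eta_k\big)^{d_k^2},$$

which tends to zero.

Outside this event, given $A$, take a nearest element of the net and a maximal family of disjoint pairs that are bad for it. Their union $B$ has at most $2d_k^2$ elements and meets every bad pair. Passing from the net element to $A$ changes the expression in (V2) by at most $2r_k^{-2}$. This proves (V2).

*Property (V3).* Put $d=\sum_kd_k\le2d_s$ and $\rho(y)=(\sum_k|y^{(k)}|^2/d_k)^{1/2}$. Each summand on the left of (V3) is a seminorm in $y$, and it is at most $\sqrt d\,\rho(y)$.

For fixed $y$ with $\rho(y)=1$ the summands are independent. By (2), their mean is at least $1/\sqrt3>0.577$. By Hoeffding's inequality, their average is below $0.55$ with probability at most $\exp(-N/(1000d))$.

The unit sphere of $\rho$ has a net of mesh $1/(20\sqrt d)$ with at most $(1+40\sqrt d)^d$ points. Since $N=d_s^4$, with probability tending to one the average is at least $0.55$ on the whole net. It is then at least $1/2$ on the whole sphere.

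*Property (V4).* This follows from (V1). Each sum $\sum_j\varepsilon_j\langle v_{jk},v_{j'k}\rangle$ has variance at most $1+Nr_k^{-4}\le2Nr_k^{-4}$. Such sums are subgaussian, so the maximum of their absolute values over $j'$ has $L_2$ norm at most $C_0r_k^{-2}\sqrt{N\ln 2N}$, with an absolute constant $C_0$. The square root of the left side of (V4) is therefore at most
$$C_0\,s\,r^{-3/2}\sqrt{N\ln2N}.$$
This is at most $\sqrt N$ for large $r$. □

The second result is used in Theorem 5. For a single block it is the low $M^*$ estimate of Milman, in the form given by Pajor and Tomczak-Jaegermann (1986). We adapt the proof by symmetrization and contraction presented in Vershynin (2015). What matters for us is that the *sum* over all blocks is controlled, with no dependence on their number.

THEOREM 8. *Let the Euclidean space $F$ be the orthogonal sum of subspaces $F_1,\dots,F_t$ with $\dim F_k=2n_k$. Let $B\subset F$ be compact and symmetric, and let $\omega=\mathbb E\max_{y\in B}\langle g,y\rangle$ for a standard Gaussian vector $g$. Then there are subspaces $E_k\subset F_k$ with $\dim E_k\ge n_k$ such that*

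$$\sum_k\sqrt{n_k}\,|y^{(k)}|\le6\omega\qquad\text{for all }y\in B\cap\bigoplus_kE_k,$$

*where $y^{(k)}$ is the component of $y$ in $F_k$.*

*Proof.* Let $g_{kl}$, for $l=1,\dots,n_k$, be independent standard Gaussian vectors in $F_k$. Put

$$H(y)=\sum_{k,l}n_k^{-1/2}|\langle g_{kl},y\rangle|,\qquad\text{so that}\qquad\mathbb EH(y)=\sqrt{2/\pi}\sum_k\sqrt{n_k}\,|y^{(k)}|.$$

We apply symmetrization and then the contraction inequality (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Each costs a factor 2:

$$\begin{aligned}\mathbb E\max_{y\in B}|H(y)-\mathbb EH(y)|&\le2\,\mathbb E\max_{y\in B}\Big|\sum_{k,l}\varepsilon_{kl}\,n_k^{-1/2}|\langle g_{kl},y\rangle|\Big|\\&\le4\,\mathbb E\max_{y\in B}\Big|\Big\langle\sum_{k,l}\varepsilon_{kl}\,n_k^{-1/2}g_{kl},\,y\Big\rangle\Big|=4\omega.\end{aligned}$$

The equality holds because the vector in the last inner product is standard Gaussian in $F$ and $B$ is symmetric.

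Fix a realization for which the maximum on the left is at most $4\omega$. Let $E_k$ be the orthogonal complement of $g_{k1},\dots,g_{kn_k}$ in $F_k$. Then $H$ vanishes on $\bigoplus_kE_k$, and the assertion follows from $4\sqrt{\pi/2}<6$. □
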